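# Adversarial Contrastive Learning in Every Norm under Polylogarithmic Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds for adversarial contrastive learning (ACL) compare the population risk of an encoder with its training risk. They leave open when a robust encoder exists and whether it can be learned. We address both questions for data that are separated in the attack norm: the positive lies within $\Delta$ of the anchor, where $\Delta$ is at least the attack radius, and each of $k$ independent negatives lies farther than $D\Delta$.

For every norm on $\mathbb R^d$ and every such sampling distribution, $D=O(\log d\cdot\log(nk))$ suffices. From $n$ tuples we learn an encoder of constant norm whose adversarial hinge risk is at most four times the probability that separation fails, plus $\widetilde O(1/n)$. The hidden factor is polylogarithmic in $d$, $k$, $n$ and the confidence parameter. For $\ell_r$ attacks with $r\ge2$, we need only $D=O(\min\{r,\log d\}\sqrt{\log(nk)})$.

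For these attacks, with $k$, the target risk and the encoder norm held constant, the worst-case threshold for $D$ is $\Theta(\min\{r,\log d\})$. An encoder chosen without data needs $D=\Omega(d^{1/2-1/r})$, and below that level the rate $1/n$ is optimal up to logarithms.

## 1 Introduction

Contrastive learning trains an encoder to give related inputs a larger inner product than unrelated ones [Arora *et al.*, 2019]. Adversarial contrastive learning (ACL) asks that this ordering survive a worst-case perturbation of the input. Its aim is a robust representation obtained from unlabeled data.

The theory of ACL has concentrated on the gap between population and training risk. Zou and Liu (2023) bound this gap by $O(k/\sqrt n)$ for $n$ tuples with $k$ negatives each. Wen *et al.* (2024) replace $k$ by $\log k$, and reach the rate $\widetilde O(1/n)$ for smooth losses when the training risk vanishes. Their explicit bounds contain two dimension-dependent terms. One is the log-covering number of the attack set, which is at least linear in $d$. The other measures the mismatch between the attack norm and the weight norm, and equals $d^{1/2-1/r}$ for Frobenius-bounded weights and $r\ge 2$.

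Such bounds are useful only if some encoder in the class has small training risk, and shrinking the class to remove the mismatch may destroy that property. The underlying difficulty is geometric. The attack is measured in one norm, while the contrastive loss sees only Euclidean inner products. What does this mismatch cost the best possible learner, and how many samples does that learner need?

We measure the cost by the factor $D$ by which negatives must be farther from the anchor than positives and perturbations. Our contributions are as follows.

- **A population-risk guarantee for every norm.** With $D=O(\log d\cdot\log(nk))$, the learned encoder has adversarial hinge risk at most $4\nu+\widetilde O(1/n)$, where $\nu$ is the probability that a tuple is not separated. No hypothesis class is assumed to fit the data, and test tuples may come from classes never seen in training.
- **A sharp threshold for $\ell_r$ attacks, $r\ge2$.** For constant $k$, target risk and encoder norm, $D=\Theta(\min\{r,\log d\})$ is necessary and sufficient in the worst case. It is attained with $\operatorname{polylog}(d)$ tuples. Without data, $D=\Omega(d^{1/2-1/r})$ is necessary.
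- **Lower bounds in $n$ and $k$.** For encoders of bounded norm, the $1/n$ term is unavoidable below that polynomial level of separation. For some norms and very large $k$, one needs $D=\Omega(\sqrt{\log k/\log\log k})$.

| Reference | Attack | Population risk is compared with | Statistical term |
|---|---|---|---|
| Zou and Liu (2023) | $\ell_r$ | training risk | $O(k/\sqrt n)$ |
| Wen *et al.* (2024) | $\ell_r$ | training risk | $\widetilde O(\mathrm{poly}(d)/\sqrt n)$; $\widetilde O(\mathrm{poly}(d)/n)$ at zero training risk |
| Section 5 | any norm | $4\nu$ | $\widetilde O(1/n)$ |

Table 1: Guarantees for ACL. The first two rows hold uniformly over a hypothesis class. The last concerns one specific learner, so neither kind of bound implies the other.

## 2 Related Work

**Contrastive and Robust Learning.** Lei *et al.* (2023) obtain logarithmic dependence on $k$ without attacks, and Ghanooni *et al.* (2024) do so for ACL. Li *et al.* (2026) study approximation in the non-adversarial setting. For supervised problems, Xiao *et al.* (2024) bound the adversarial Rademacher complexity of networks, while Montasser (2026) and Hanneke and Shaeiri (2026) learn VC classes robustly with sample complexity linear in the VC dimension. These generalization results are relative to a hypothesis class. Yang *et al.* (2020b) observe that constant-factor separation already yields a robust classifier. Theorem 5 shows that it does not yield a robust contrastive encoder of bounded norm.

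**Data-Dependent Embeddings.** The closest geometric results are due to Naor (2014; 2021), building on Matoušek (1997). For a given distribution, $\ell_r$ with $r\ge2$ embeds into Hilbert space with quadratic average distortion $O(r)$, and the square root of any $d$-dimensional norm embeds with quadratic average distortion $O(\sqrt{\log d})$. Kush *et al.* (2021) make the first embedding explicit using a rescaled Mazur map. Related ideas give data-dependent hashing [Andoni *et al.*, 2018] and sketching [Bao *et al.*, 2025]. The scales $r$ and $\log d$ come from this literature.

Those constructions take the distribution or the full data set as input, and average distortion controls only a mean distance. ACL requires more: a fresh negative may be confused with the anchor only with probability well below $1/k$, and the encoder must be built from samples. Our main technical result, Theorem 1, reaches confusion probability $O(\eta)$ for distant pairs from $\widetilde O(1/\eta)$ samples.

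**Borrowed Techniques.** We use random Fourier features [Rahimi and Recht, 2007], a metric median [Hsu and Sabato, 2016], square-root likelihood weights [Walker and Hjort, 2001], and Moreau envelopes [Moreau, 1965]. Repeated recentering of Mazur maps appears in Bartal and Gottlieb (2019). Our lower bounds adapt the expander argument of Linial *et al.* (1995), the translation averaging of Aharoni *et al.* (1985), and polytopes of the kind introduced by Gluskin (1981). The case $n=0$ of Theorem 6 parallels the $d^{1/2-1/r}$ barrier for randomized smoothing [Yang *et al.*, 2020a].

## 3 Adversarial Contrastive Learning

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the attack norm on $\mathbb R^d$, with $d\ge3$. Logarithms are natural. The letter $C$ denotes absolute constants.

A tuple $z=(x,x^+,x_1^-,\dots,x_k^-)$ consists of a pair $(x,x^+)$ with an arbitrary law and, independently, $k$ i.i.d. negatives from a law $\mu$. This includes the latent class model of Arora *et al.* (2019) and Wen *et al.* (2024). The learner receives $n$ independent tuples. The adversarial population risk of $f:\mathbb R^d\to\mathbb R^{d'}$ is

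$$\widetilde{\mathcal E}(f)=\mathbb E\sup_{\|\theta\|\le\varepsilon}\ell\Big(\big\{f(x+\theta)^T(f(x^+)-f(x_j^-))\big\}_{j=1}^k\Big).$$

Here $\ell$ is the hinge loss $\max\{0,1-\min_j\tau_j\}$ or the logistic loss $\log(1+\sum_je^{-\tau_j})$. Our upper bounds also allow the positive and the negatives to be perturbed. They control the *robust margin*

$$\operatorname{mar}_f(z)=\min_j\ \inf_{\|\theta\|,\|\theta^+\|,\|\theta^-\|\le\varepsilon} f(x+\theta)^T\big(f(x^++\theta^+)-f(x_j^-+\theta^-)\big).$$

**Definition 1 (Separation).** A tuple is *$(\Delta,D)$-separated* if $\|x-x^+\|\le\Delta$ and $\|x-x_j^-\|>D\Delta$ for all $j$. Let $\nu(\Delta,D)$ be the probability that a tuple is not $(\Delta,D)$-separated.

The norm enters our analysis through the following structure, which Section 5 supplies for every norm.

**Definition 2 (Refinement scheme).** Let $S\ge1$ and $p\in\{1,2\}$. A *$(J,S,p)$-scheme* assigns to each sequence $u_0,\dots,u_{J-1}\in\mathbb R^d$ a center $c\in\mathbb R^d$ and maps $\psi_0,\dots,\psi_{J-1}:\mathbb R^d\to\mathbb R^d$, continuously in all arguments. The map $\psi_j$ depends only on $u_0,\dots,u_{j-1}$. With $\Psi=(\psi_0,\dots,\psi_{J-1})$, we require:

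- **(R1)** $|\Psi(x)-\Psi(x')|^2\le(S\|x-x'\|)^p$ whenever $\|x-x'\|\le1$.
- **(R2)** If $\sum_j|\psi_j(x)-u_j|^2\le1$, then $\|x-c\|\le3/2$.

In words, accurate guesses of $J$ adaptively chosen Euclidean features locate a point in the attack norm.

## 4 Theoretical Analysis for ACL

Section 4.1 learns a kernel from unlabeled points, and Section 4.2 turns it into an encoder. Both assume a $(J,S,p)$-scheme. All proofs appear in the Supplementary Material after the references.

### 4.1 A Kernel Learned from the Negatives

Given $Y=(y_1,\dots,y_N)$ and $\eta\in(0,1/2]$, set

$$M=\lceil3456\log(256/\eta)\rceil,\qquad B=\lceil8\log(8J)\rceil,\qquad T=MJB.$$

For each of $B$ given points, consider the smallest closed Euclidean ball centered there that contains more than $B/2$ of the points. The *median* is the first point whose ball has the least radius.

We grow a complete binary tree of depth $M$. Each node $v$ carries an *amplitude* $a_v:\mathbb R^d\to(0,1]$, which equals $1$ at the root. At an internal node $v$, we do the following.

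1. Give index $i$ the probability $q_v(i)\propto a_v(y_i)$.
2. For $j=0,\dots,J-1$, draw $B$ fresh indices from $q_v$. Let $u_j$ be the median of the corresponding points $\psi_j(y_i)$. This determines a map $\Psi_v$ and a center $c_v$.
3. Draw $g_v\sim N(0,I_{dJ})$ and $\xi_v$ uniform on $[0,2\pi]$. Put $\alpha_v(x)=\frac\pi4+\frac12\cos(\langle g_v,\Psi_v(x)\rangle+\xi_v)$.
4. Give the two children the amplitudes $a_v\cos\alpha_v$ and $a_v\sin\alpha_v$.

The leaf amplitudes form a unit vector $F(x)$ with positive coordinates. Define

$$K_Y(x,x')=\mathbb E[F(x)^TF(x')\mid Y].$$

**Lemma 1.** *If $\|x-x'\|\le1$, then $1-K_Y(x,x')\le M(S\|x-x'\|)^p/16$.*

To treat distant pairs, let $x$ walk down the tree, branching with probabilities $\cos^2\alpha_v(x)$ and $\sin^2\alpha_v(x)$. The *transcript* records the branches and all draws made along the path. Write $P_x$ for its law given $Y$, and $E_x$ for the corresponding expectation.

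Let $a$ be the amplitude at the final leaf, and let $\bar a=\frac1N\sum_ia(y_i)$. A node *misses* $x$ if $\|x-c_v\|>3/2$. Let $\mathcal M_x$ be the event that at least $M/2$ internal nodes on the path miss $x$.

**Lemma 2.** *For every $Y$ and $x$, we have $E_x\big[\frac{\bar a}{a(x)}\mathbf 1_{\mathcal M_x}\big]\le\eta/256$.*

So the walk of $x$ either locates $x$ or makes the sample's amplitudes small relative to that of $x$. The next lemma transfers the second conclusion to a fresh point.

**Lemma 3.** *Let $Y\sim\mu^N$ and $y\sim\mu$ be independent, and let $\mathcal O_y=\{\bar a<\eta\,a(y)\}$. For every $x$,*

$$\mathbb E_{Y,y}\,P_x(\mathcal O_y)\le2\eta+6T/N.$$

**Theorem 1.** *For every $\mu$ and every $x\in\mathbb R^d$,*

$$\mathbb P_{Y,y}\big(\|x-y\|>3\ \text{ and }\ K_Y(x,y)>\tfrac14\big)\le128\eta+384\,T/N.$$

**Remark 1.** The whole tree may use every sample point, but a single path uses at most $T$ of them. Only $T$ appears in the bound. The point $x$ need not be drawn from $\mu$.

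### 4.2 The Population Risk Bound

The learner splits the $nk$ negatives into batches, grows independent trees on each batch, and concatenates their outputs.

**Theorem 2.** *Suppose the norm has a $(J,S,p)$-scheme. Let $\Delta\ge\varepsilon>0$, $\gamma,\delta\in(0,1/2]$ and $D\ge CS\log^{1/p}(k/\gamma)$. Put*

$$e_n=\gamma+\frac{C\,J\log(2J)\log(k/\gamma)\log(1/\delta)}{n}.$$

*Given $\Delta,\gamma,\delta$ and $n$ tuples, a randomized learner outputs a continuous encoder $f$ with nonnegative coordinates and $|f|\equiv1$. For every tuple distribution as in Section 3, with probability at least $1-\delta$,*

$$\mathbb P_z\big(z\text{ is }(\Delta,D)\text{-separated and }\operatorname{mar}_f(z)<\tfrac13\big)\le e_n. \tag{1}$$

*On this event, with $\nu=\nu(\Delta,D)$,*

$$\widetilde{\mathcal E}(\sqrt3\,f)\le4(\nu+e_n)\quad\text{for the hinge loss,} \tag{2}$$

$$\widetilde{\mathcal E}\big(\sqrt{3\log(k/\gamma)}\,f\big)\le\gamma+4\log(k/\gamma)(\nu+e_n)\quad\text{for the logistic loss.} \tag{3}$$

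*The output dimension and the costs of training and evaluation are polynomial in $d,J,n,k,1/\gamma,\log(1/\delta)$. Cost counts elementary real operations, random draws and evaluations of the scheme.*

**Remark 2.** Like Wen *et al.* (2024), we cover the perturbation ball. Here the cover determines only the number of trees, so it increases the width of the encoder and not the sample size.

**Remark 3.** Inequality (1) is also a downstream guarantee. Use $f(x^+),f(x_1^-),\dots,f(x_k^-)$ as the rows of a linear classifier with one labeled example per class. Its adversarial error is at most $\nu+e_n$.

The theorem also applies to the output of any fixed backbone, provided the attack moves that output by at most $\varepsilon$ in some norm. The attack on the original input then need not be additive.

**Remark 4.** The bound is informative when $\nu$ is small. This requires positives to be close in the norm and class collisions to be rare. The polynomial in $k/\gamma$ has a very large exponent, so the construction as written is not a practical algorithm.

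## 5 Explicit Bounds for Attack Norms

### 5.1 Arbitrary Norms

John's theorem [John, 1948] gives linear coordinates in which $|x|\le\|x\|\le\sqrt d\,|x|$. Work in these coordinates, and let $\Pi$ be the Euclidean projection onto the dual unit ball. Starting from $c_0=0$, define

$$\psi_0(x)=x,\qquad \psi_j(x)=2^{-j/2}\,\Pi\big(2^j(x-c_j)\big)\ \ (j\ge1),\qquad c_{j+1}=c_j+2^{-j/2}u_j.$$

**Lemma 4.** *With $J=\lceil\log_2d\rceil$ and center $c_J$, this is a $(J,2J,1)$-scheme.*

**Theorem 3.** *For every norm on $\mathbb R^d$, the conclusions of Theorem 2 hold with*

$$D=C\log d\,\log(k/\gamma),\qquad e_n=\gamma+\frac{C\log d\,\log\log d\,\log(k/\gamma)\log(1/\delta)}{n}.$$

*The cost statement assumes that the coordinates are given and counts a call to $\Pi$ as one operation.*

**Remark 5.** For $n\ge2$, taking $\gamma=1/n$ gives hinge risk $4\nu+\widetilde O(1/n)$ at separation $O(\log d\cdot\log(nk))$. The fast rate requires neither a smooth loss nor an assumption on the training risk.

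### 5.2 The $\ell_r$ Norms

Let $2\le r<\infty$. The rescaled Mazur map

$$\Phi(w)=\|w\|_r^{1-r/2}\big(\operatorname{sign}(w_i)|w_i|^{r/2}\big)_{i\le d},\qquad\Phi(0)=0,$$

is a positively homogeneous homeomorphism of $\mathbb R^d$ with $|\Phi(w)|=\|w\|_r$. Set

$$\beta=\frac1{40r},\qquad J=1+\lceil40r\log(2\sqrt d)\rceil,\qquad \pi_j=\beta(1-\beta)^{J-1-j}.$$

Let $\psi_0(x)=x/\sqrt d$ and $c_1=\sqrt d\,u_0$. For $1\le j<J$, define

$$\psi_j(x)=192\sqrt{\pi_j}\,\Phi(x-c_j),\qquad c_{j+1}=c_j+8\beta\,\Phi^{-1}\Big(\frac{u_j}{192\sqrt{\pi_j}}\Big).$$

**Lemma 5.** *With center $c_J$, this is a $(J,193r,2)$-scheme for $\ell_r$, and (R1) holds for all $x,x'$.*

**Theorem 4.** *Let $2\le r\le\infty$ and $\bar r=\min\{r,2+\log d\}$. For $\ell_r$ attacks, the conclusions of Theorem 2 hold with*

$$D=C\,\bar r\sqrt{\log(k/\gamma)},\qquad e_n=\gamma+\frac{C\,\bar r\log d\,\log\log d\,\log(k/\gamma)\log(1/\delta)}{n}.$$

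**Remark 6.** For fixed $r$, the required separation is bounded independently of the dimension. The scheme uses only explicit formulas.

## 6 Lower Bounds

In this section $\varepsilon=\Delta=1$, and only the anchor is attacked. The loss is hinge or logistic. An encoder is any measurable map with $|f|\le\Lambda$, where $\Lambda\ge1$, and its output dimension is unrestricted. Every distribution below is a latent class model whose classes are single points, so $x^+=x$.

**Theorem 5.** *Let $2\le r\le\infty$ and $\gamma\in(0,1/2]$, and suppose $d_r:=\min\{d,2^r\}>4k/\gamma$. For $\ell_r$ attacks, there is a distribution with*

$$\nu\Big(1,\frac{\log(\gamma d_r/(4k))}{80\log(2\Lambda)}\Big)\le\gamma$$

*on which every encoder has $\widetilde{\mathcal E}(f)\ge1/4$.*

**Remark 7.** Fix $k$, $\gamma\le1/50$ and $\Lambda\ge\sqrt3$. If $\nu\le\gamma$ when $D$ is a large enough multiple of $\bar r$, then Theorem 4 gives hinge risk at most $12\gamma<1/4$ from $\operatorname{polylog}(d)$ tuples. If $D$ is a small enough multiple of $\bar r$, and $\bar r$ is large, then no encoder need have risk below $1/4$. The threshold is therefore $\Theta(\min\{r,\log d\})$. In the same sense, Theorems 3 and 5 give the threshold $\Theta(\log d)$ over all norms.

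**Theorem 6.** *Let $2<r\le\infty$, $n\ge0$, $k\ge1$ and $1\le D\le d^{1/2-1/r}/(20\Lambda^2)$. For $\ell_r$ attacks and every randomized learner that uses $n$ tuples, there is a distribution with*

$$\nu(1,D)\le\frac1{2(n+1)d}\qquad\text{and}\qquad\mathbb E\,\widetilde{\mathcal E}(f)\ge\frac1{64(n+1)}.$$

**Remark 8.** The hypotheses force $d\ge400$, so $\mathbb E\widetilde{\mathcal E}(f)-4\nu\ge1/(128(n+1))$ for every $k$. The case $n=0$ shows that an encoder chosen without data must pay the polynomial mismatch factor.

**Theorem 7.** *For each $\Lambda$ there are $c_\Lambda>0$ and $d_\Lambda$ with the following property. If $d\ge d_\Lambda$ and $k\ge d^{2d}$, then some norm and distribution on $\mathbb R^d$ satisfy $\nu(1,c_\Lambda\sqrt d)\le2^{-d}$, while every encoder has $\widetilde{\mathcal E}(f)\ge1/8$.*

**Remark 9.** At $k=d^{2d}$, this separation has order $\sqrt{\log k/\log\log k}$. Hence the dependence on $k$ cannot be removed from Theorem 3.

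## 7 Conclusions

For every attack norm, polylogarithmic separation suffices to learn a robust contrastive encoder at the rate $\widetilde O(1/n)$. For $\ell_r$ attacks with $r\ge2$ and constant $k$, target risk and encoder norm, training reduces the cost of the norm mismatch from $\Omega(d^{1/2-1/r})$ to $\Theta(\min\{r,\log d\})$.

We have not determined the exact joint dependence on $d$ and $k$. We also do not know whether standard adversarial training of a neural network attains these guarantees.

## References

- I. Aharoni, B. Maurey, B. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. *Israel J. Math.*, 1985.
- A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.
- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.
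- Y. Bao, A. Baweja, N. Menand, E. Waingarten, N. White, T. Zhang. Average-distortion sketching. *FOCS*, 2025.
- Y. Bartal, L.-A. Gottlieb. Approximate nearest neighbor search for $\ell_p$-spaces $(2<p<\infty)$ via embeddings. *Theoret. Comput. Sci.*, 2019.
- N. Ghanooni, W. Mustafa, Y. Lei, A. W. Lin, M. Kloft. Generalization bounds with logarithmic negative-sample dependence for adversarial contrastive learning. *TMLR*, 2024.
- E. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 1981.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
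- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- D. Kush, A. Nikolov, H. Tang. Near neighbor search via efficient average distortion embeddings. arXiv:2105.04712, 2021.
- Y. Lei, T. Yang, Y. Ying, D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.
- Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
- N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.
- J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.*, 1997.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. SMF*, 1965.
- A. Naor. Comparison of metric spectral gaps. *Anal. Geom. Metr. Spaces*, 2014.
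- A. Naor. An average John theorem. *Geom. Topol.*, 2021.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- S. Walker, N. Hjort. On Bayesian consistency. *JRSS B*, 2001.
- W. Wen, H. Li, T. Gong, H. Chen. Towards sharper generalization bounds for adversarial contrastive learning. *IJCAI*, 2024.
- J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020a.
- Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, K. Chaudhuri. A closer look at accuracy vs. robustness. *NeurIPS*, 2020b.
- X. Zou, W. Liu. Generalization bounds for adversarial contrastive learning. *JMLR*, 2023.

# Supplementary Material

## A Proofs for Section 4

### A.1 Proof of Lemma 1

Fix $\Psi_v$ and points $x,y$, and let $s=|\Psi_v(x)-\Psi_v(y)|^2$. Averaging over $\xi_v$ and then over $g_v$ gives

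$$\mathbb E(\alpha_v(x)-\alpha_v(y))^2=\tfrac14(1-e^{-s/2}).$$

We have $|\alpha_v(x)-\alpha_v(y)|\le1$, and $\frac{11}{24}t^2\le1-\cos t\le\frac12t^2$ for $|t|\le1$. Also $(1-e^{-1/2})\min\{1,s\}\le1-e^{-s/2}\le s/2$. Hence $h_v(x,y):=1-\mathbb E\cos(\alpha_v(x)-\alpha_v(y))$ satisfies

$$\tfrac1{24}\min\{1,s\}\le h_v(x,y)\le\tfrac1{16}s. \tag{4}$$

The products of the amplitudes at $x$ and $y$, summed over the two children of $v$, equal $a_v(x)a_v(y)\cos(\alpha_v(x)-\alpha_v(y))$. Telescoping gives

$$1-F(x)^TF(y)=\sum_{v\text{ internal}}a_v(x)a_v(y)\big(1-\cos(\alpha_v(x)-\alpha_v(y))\big). \tag{5}$$

At each depth, $\sum_va_v(x)a_v(y)\le1$ by Cauchy–Schwarz. Take expectations in (5) and apply (4) and (R1). ∎

### A.2 Proof of Lemma 2

We first record a property of the median. Suppose more than $B/2$ of the points lie within $\rho$ of some $w$. Each of these points has a ball of radius at most $2\rho$, so the median does too. Two majorities intersect, so the median lies within $3\rho$ of $w$.

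Condition on the transcript up to arrival at a node $v$. Given $u_0,\dots,u_{j-1}$, put $b_{ji}=|\psi_j(y_i)-\psi_j(x)|$. Let $\rho_j$ be the least number with $q_v\{i:b_{ji}\le\rho_j\}\ge3/4$. Then also $q_v\{i:b_{ji}\ge\rho_j\}\ge1/4$.

By Hoeffding's inequality, more than half of the $B$ draws at level $j$ satisfy $b_{ji}\le\rho_j$, except with probability $e^{-B/8}\le1/(8J)$. So the event

$$\mathcal G=\{|u_j-\psi_j(x)|\le3\rho_j\text{ for all }j\}$$

has conditional probability at least $7/8$.

Suppose $\mathcal G$ holds and $v$ misses $x$. By (R2), $\sum_j\rho_j^2>1/9$. Define

$$X_i=\frac{\sum_j\rho_j^2\,\mathbf 1\{b_{ji}\ge\rho_j\}}{\sum_j\rho_j^2}\in[0,1].$$

Then $\sum_iq_v(i)X_i\ge1/4$, and $\min\{1,|\Psi_v(x)-\Psi_v(y_i)|^2\}\ge X_i/9$. By (4),

$$\bar h:=\sum_iq_v(i)h_v(x,y_i)\ge h_0:=\frac1{864}.$$

Let $W_v=\frac1N\sum_ia_v(y_i)/a_v(x)$. Given the draws at $v$, the mean of $W$ at the child chosen by the walk is

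$$W_v\sum_iq_v(i)\cos(\alpha_v(x)-\alpha_v(y_i)).$$

Averaging over $g_v$ and $\xi_v$ turns this into $W_v(1-\bar h)$.

Now track the product of $W$ and $\exp(h_0\cdot\text{number of misses so far})$. One step multiplies its conditional mean by

$$\mathbb E\big[(1-\bar h)e^{h_0\mathbf 1\{v\text{ misses }x\}}\big]\le1+\tfrac18(e^{h_0}-1)\le e^{h_0/4},$$

because the integrand is at most $1$ on $\mathcal G$ and at most $e^{h_0}$ elsewhere. The product starts at $1$, so its final mean is at most $e^{h_0M/4}$. On $\mathcal M_x$ the exponential factor is at least $e^{h_0M/2}$. Therefore

$$E_x\Big[\frac{\bar a}{a(x)}\mathbf 1_{\mathcal M_x}\Big]\le e^{-h_0M/4}=e^{-M/3456}\le\frac\eta{256}.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $y_1,\dots,y_{N+1}$. Let $P$ be the law of the transcript of $x$ when the tree uses all these points. Let $P^{(i)}$ be its law when $y_i$ is omitted and the other points keep their labels.

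A transcript contains $T$ index draws. Let $p_s(i)$ be the weight of $i$ among all $N+1$ points at draw $s$. This weight is determined by the transcript before that draw. Put $Q_i=\sum_{s\le T}p_s(i)$.

Under $P^{(i)}$, draw $s$ has law $p_s$ conditioned on avoiding $i$. Every other step has the same conditional law under $P^{(i)}$ and $P$. So on an initial part of the transcript containing $s$ draws, the density of $P^{(i)}$ with respect to $P$ is at most

$$\prod_{s'\le s}(1-p_{s'}(i))^{-1}.$$

This is at most $2$ whenever $\sum_{s'\le s}p_{s'}(i)\le1/2$.

Split the event $\{Q_i>1/2\}$ according to the first $s$ at which the partial sum exceeds $1/2$. Each piece is determined before draw $s$, when the density is still at most $2$. Hence $P^{(i)}(Q_i>1/2)\le2P(Q_i>1/2)$.

Let $\mathcal O_i=\{\sum_{l\ne i}a(y_l)<\eta N\,a(y_i)\}$. The density of the full transcript is at most $2$ on $\{Q_i\le1/2\}$, so

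$$P^{(i)}(\mathcal O_i)\le2P(Q_i>1/2)+2P(\mathcal O_i).$$

On every transcript $\sum_iQ_i=T$, so at most $2T$ indices have $Q_i>1/2$. If $\mathcal O_i$ holds, then $y_i$ carries more than a $1/(1+\eta N)$ share of $\sum_la(y_l)$. At most $1+\eta N$ indices can do so. Consequently,

$$\sum_{i\le N+1}P^{(i)}(\mathcal O_i)\le4T+2+2\eta N.$$

For i.i.d. points, each summand has mean $\mathbb E_{Y,y}P_x(\mathcal O_y)$. Divide by $N+1$. ∎

### A.4 Proof of Theorem 1

Fix $Y$ and a point $y$ with $\|x-y\|>3$. For a set $E$ of transcripts, let $\lambda(E)$ be the expected number of leaves whose transcript lies in $E$. Then

$$dP_x=a(x)^2\,d\lambda,\qquad dP_y=a(y)^2\,d\lambda,\qquad K_Y(x,y)=\int a(x)a(y)\,d\lambda.$$

Every node misses $x$ or $y$, so every transcript lies in $\mathcal M_x\cup\mathcal M_y$. We bound the integral on three sets that cover all transcripts.

- On $\mathcal O_y$, Cauchy–Schwarz bounds it by $P_x(\mathcal O_y)^{1/2}$.
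- On $\mathcal M_x\setminus\mathcal O_y$ we have $a(y)\le\bar a/\eta$. Lemma 2 bounds the integral by $1/256$.
- On $\mathcal M_y\setminus\mathcal O_y$ we have $\bar a/a(y)\ge\eta$. Lemma 2, applied to $y$, gives this set $P_y$-probability at most $1/256$. Cauchy–Schwarz bounds the integral by $1/16$.

Thus $K_Y(x,y)\le P_x(\mathcal O_y)^{1/2}+1/8$, and $K_Y(x,y)>1/4$ forces $P_x(\mathcal O_y)>1/64$. Apply Markov's inequality and Lemma 3. ∎

### A.5 Proof of Theorem 2

Set

$$\eta=\frac{\gamma}{108000\,k},\qquad H=\lceil800\log(1/\delta)\rceil,\qquad N=\lfloor nk/H\rfloor.$$

If $n<H$, then $e_n\ge1$ for large $C$, and a constant encoder suffices. Otherwise $N\ge nk/(2H)$.

Rescale the inputs so that $\Delta=S^{-1}(256M)^{-1/p}\le1$. Since $M=O(\log(k/\gamma))$, the hypothesis on $D$ gives $D\Delta\ge3$. Put

$$\Gamma=2^MdJ/\eta,\qquad A=\big\lceil2^{23}\big(d\log(3\Gamma)+\log(1/\eta)\big)\big\rceil.$$

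A *forest* is $\hat F=A^{-1/2}(F_1,\dots,F_A)$, where the trees are grown independently on one batch $Y$ of $N$ negatives.

**Step 1: stability of a forest.** Fix $Y$ and a point $w$. We claim that, with probability at least $1-2\eta$,

$$\sup_{\|\theta\|\le\Delta}|\hat F(w+\theta)-\hat F(w)|\le\tfrac1{16}. \tag{6}$$

The ball of radius $\Delta$ around $w$ contains a $(\Delta/\Gamma)$-net of size at most $(3\Gamma)^d$. For a net point $w'$, the variable $|F(w')-F(w)|^2$ lies in $[0,2]$ and has mean at most $2^{-11}$ by Lemma 1. By Hoeffding's inequality, its average over the forest exceeds $2^{-10}$ with probability at most $\exp(-2^{-23}A)$. So with probability at least $1-\eta$, every net point has $|\hat F(w')-\hat F(w)|\le1/32$.

For $\|x-x'\|\le1$, (5) and (R1) give

$$|F(x)-F(x')|^2\le\sum_v(\alpha_v(x)-\alpha_v(x'))^2\le\tfrac14(S\|x-x'\|)^p\sum_v|g_v|^2.$$

By Markov's inequality, the forest average of $\sum_v|g_v|^2$ is at most $\Gamma$ with probability at least $1-\eta$. In that case $\|x-x'\|\le\Delta/\Gamma$ implies $|\hat F(x)-\hat F(x')|\le1/32$. This proves (6).

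**Step 2: the margin of a forest.** Say that a forest *fails* on $z$ if $z$ is separated and $\operatorname{mar}_{\hat F}(z)<1/2$. For a separated tuple, consider three conditions:

- (6) holds at all $k+2$ points of $z$.
- $K_Y(x,x_j^-)\le1/4$ for all $j$.
- $\hat F(x)^T\hat F(x_j^-)\le K_Y(x,x_j^-)+1/16$ for all $j$.

Under these conditions, the images of the perturbed anchor and the perturbed positive are within $3/16$ of each other. Their inner product is therefore at least $1-9/512$. The inner product with a perturbed negative is at most $\frac14+\frac1{16}+\frac2{16}=\frac7{16}$. So the margin exceeds $1/2$.

We bound the probability of violating the three conditions by Step 1, by Theorem 1 conditionally on $x$, and by Hoeffding's inequality, respectively. Over both the forest and $z$, the failure probability is at most

$$2(k+2)\eta+k(128\eta+384T/N)+k\eta\ \le\ b:=k(135\eta+384T/N).$$

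**Step 3: confidence.** Grow forests on $H$ disjoint batches, and let $f=H^{-1/2}(\hat F_1,\dots,\hat F_H)$. Call a forest *poor* if its failure probability over $z$ exceeds $40b$. The forests are independent, and each is poor with probability at most $1/40$. By Hoeffding's inequality, at most $H/20$ are poor, except with probability $e^{-H/800}\le\delta$.

On that event, Markov's inequality shows that more than $H/20$ of the remaining forests fail on $z$ with probability at most $800b$. For every other separated $z$, at most $H/10$ forests fail.

Each forest has margin at least $-1$, because its values are nonnegative unit vectors. The margin of $f$ is at least the average of the forest margins. It is therefore at least $0.9\cdot\frac12-0.1>\frac13$. Finally, $800b\le\gamma+CTH/n\le e_n$, which proves (1).

**Step 4: losses and cost.** The hinge loss of $\sqrt3f$ is zero when the margin is at least $1/3$, and it is always at most $4$. This gives (2).

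With the scaling in (3), the logistic loss is at most $\log(1+\gamma)\le\gamma$ when the margin is at least $1/3$. It is always at most $\log(1+k(k/\gamma)^3)\le4\log(k/\gamma)$. This gives (3).

There are $HA$ trees, each with $2^M=(k/\gamma)^{O(1)}$ leaves, and each node requires polynomial work. ∎

## B Proofs for Section 5

### B.1 Proofs of Lemma 4 and Theorem 3

Let $B_*$ be the dual unit ball. Every $w\in B_*$ has $|w|^2\le\|w\|\le\sqrt d\,|w|$, so $|w|^2\le d$.

**(R1).** Projection onto a convex set is firmly nonexpansive, and $\Pi$ takes values in $B_*$. Hence

$$|\Pi(a)-\Pi(b)|^2\le\langle\Pi(a)-\Pi(b),a-b\rangle\le2\|a-b\|.$$

This gives $|\psi_j(x)-\psi_j(x')|^2\le2\|x-x'\|$ for $j\ge1$. The same bound holds for $j=0$ when $\|x-x'\|\le1$. Sum over $j$.

**(R2).** Define the Moreau envelope

$$\varphi_t(y)=\max_{w\in B_*}\Big(\langle w,y\rangle-\frac{|w|^2}{2t}\Big).$$

Dropping the constraint gives $\varphi_2(x-c_1)\le|x-u_0|^2$.

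For $j\ge1$, let $t=2^j$, $y=x-c_j$ and $w=\Pi(ty)$. The variational inequality for the projection gives, for all $w'\in B_*$,

$$\langle w',y-w/t\rangle\le\langle w,y-w/t\rangle\le\varphi_t(y).$$

With $e=\psi_j(x)-u_j$, we have $x-c_{j+1}=(y-w/t)+e/\sqrt t$. Therefore

$$\varphi_{2t}(x-c_{j+1})\le\varphi_t(y)+\max_{w'\in\mathbb R^d}\Big(\frac{\langle w',e\rangle}{\sqrt t}-\frac{|w'|^2}{4t}\Big)=\varphi_t(x-c_j)+|e|^2.$$

By induction, $\varphi_{2^J}(x-c_J)\le\sum_j|\psi_j(x)-u_j|^2$. Since $\|y\|\le\varphi_t(y)+d/(2t)$ for all $y$ and $2^J\ge d$, (R2) follows.

Substituting this scheme into Theorem 2 proves Theorem 3. ∎

### B.2 Proofs of Lemma 5 and Theorem 4

Write $\|\cdot\|=\|\cdot\|_r$. For $\|w\|=1$, let $w^*=(\operatorname{sign}(w_i)|w_i|^{r-1})_i$. Hölder's inequality gives $|\langle w^*,h\rangle|\le\|h\|$ and $\sum_i|w_i|^{r-2}h_i^2\le\|h\|^2$.

**(R1).** At a unit vector $w$, the derivative of $\Phi$ in direction $h$ is

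$$\tfrac r2\big(|w_i|^{r/2-1}h_i\big)_i+\big(1-\tfrac r2\big)\langle w^*,h\rangle\Phi(w).$$

Its Euclidean norm is at most $r\|h\|$. By homogeneity, $\Phi$ is $r$-Lipschitz. Since $\psi_0$ is $1$-Lipschitz and $\sum_{j\ge1}\pi_j\le1$, (R1) holds for all pairs with $S=193r$.

**A contraction inequality.** We claim that, for all $w,y$ and $e=|\Phi(w)-\Phi(y)|$,

$$\|w-8\beta y\|\le(1-\beta)\|w\|+192\beta e. \tag{7}$$

Note that $\big|\|w\|-\|y\|\big|\le e$. If $e\ge\|w\|/20$, the triangle inequality gives

$$\|w-8\beta y\|\le(1-\beta)\|w\|+9\beta\|w\|+8\beta e,$$

and (7) follows.

Otherwise, scale so that $\|w\|=1$. Then $0.95<\|y\|<1.05$, and $\hat y=y/\|y\|$ satisfies $|\Phi(w)-\Phi(\hat y)|\le2e<1/10$. Let

$$I=\{i:|\Phi(w)_i-\Phi(\hat y)_i|>|\Phi(w)_i|/2\}.$$

Then $\sum_{i\in I}|w_i|^r\le1/25$. For $i\notin I$ with $w_i\ne0$, the coordinate $\hat y_i$ has the sign of $w_i$, and $|\hat y_i|\ge|w_i|/2$. Using Hölder's inequality on $I$, we obtain

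$$\langle w^*,\hat y\rangle\ge\tfrac12\cdot\tfrac{24}{25}-\big(\tfrac1{25}\big)^{1-1/r}\ge0.28.$$

Hence $\langle w^*,y\rangle\ge1/4$.

The second derivative of $\|\cdot\|^2$ at a unit vector $w$ in direction $h$ is

$$2(r-1)\sum_i|w_i|^{r-2}h_i^2-2(r-2)\langle w^*,h\rangle^2\le2r\|h\|^2.$$

By homogeneity this bound holds at every nonzero point. Taylor's theorem now gives

$$\|w-8\beta y\|^2\le1-4\beta+64r\beta^2(1.05)^2\le1-2\beta.$$

Taking square roots proves (7).

**(R2).** Assume $\sum_j|\psi_j(x)-u_j|^2\le1$. Then $\|x-c_1\|\le|x-c_1|\le\sqrt d$. Apply (7) with $w=x-c_j$ and $y=\Phi^{-1}(u_j/(192\sqrt{\pi_j}))$, for $j=1,\dots,J-1$. This yields

$$\|x-c_J\|\le(1-\beta)^{J-1}\sqrt d+\sum_{j\ge1}\sqrt{\pi_j}\,|\psi_j(x)-u_j|\le\tfrac12+1,$$

by the choice of $J$ and Cauchy–Schwarz. This proves Lemma 5.

For any $r\in[2,\infty]$ we have $\|x\|_r\le\|x\|_{\bar r}\le3\|x\|_r$. So the scheme for $\ell_{\bar r}$ is a $(J,579\bar r,2)$-scheme for $\ell_r$, with $J=O(\bar r\log d)$. Theorem 4 follows from Theorem 2. ∎

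## C Proofs for Section 6

Both losses are nonnegative and satisfy

$$\ell(\tau)\ge(1-\tau_j)/2\quad\text{for every }j. \tag{8}$$

In each proof we choose a random admissible perturbation and bound the mean margin against one negative.

### C.1 Proof of Theorem 5

Let $m=\lfloor\sqrt{d_r}\rfloor$, so that $d_r/4\le m^2\le d_r$. The Margulis–Gabber–Galil multigraph on $m^2$ vertices is $8$-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [Hoory *et al.*, 2006, Theorem 8.2]. Put

$$t=\lceil9\log(2\Lambda^2)\rceil\le18\log(2\Lambda),$$

so that $(5\sqrt2/8)^t\le1/(2\Lambda^2)$.

Map vertex $u$ to $x_u=(\operatorname{dist}(u,w)/(2t))_w$, padded with zeros. Give these points equal probability. Since $m^2\le2^r$,

$$\frac{\operatorname{dist}(u,u')}{2t}\le\|x_u-x_{u'}\|_r\le\frac{\operatorname{dist}(u,u')}{t}.$$

A graph ball of radius $2tD$ has at most $9^{2tD}$ vertices. Thus $\nu(1,D)\le4k\,9^{2tD}/d_r\le\gamma$ for the stated $D$.

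The adversary moves $x_u$ to $x_{u'}$, where $u'$ is the endpoint of a $t$-step random walk from $u$. Applying the eigenvalue bound to each coordinate of $f$ gives

$$\mathbb E f(x_{u'})^T\big(f(x_u)-f(x_1^-)\big)=\mathbb Ef(x_{u'})^Tf(x_u)-|\mathbb Ef(x_u)|^2\le(5\sqrt2/8)^t\Lambda^2\le\tfrac12.$$

Now apply (8). ∎

### C.2 An Averaging Lemma

**Lemma 6.** *Let $a$ be uniform on $[0,L)^d$, let $\theta$ be symmetric, and suppose $a$, $\theta$ and $(\zeta_0,\zeta_1)$ are independent. Assume $\theta,\zeta_0,\zeta_1\in[-b,b]^d$. Then every encoder satisfies*

$$\mathbb E f(a+\zeta_0+\theta)^T\big(f(a+\zeta_0)-f(a+\zeta_1)\big)\le\Lambda^2\sup_{\omega\in\mathbb R^d}U(\omega)+\frac{16\Lambda^2db}{L},$$

*where $U(\omega)=|\mathbb E\cos\langle\omega,\theta\rangle|\cdot\min\{2,\frac12\mathbb E\langle\omega,\zeta_1-\zeta_0\rangle^2\}$.*

*Proof.* Replace $f$ by the periodic extension of its restriction to $[0,L)^d$. The integrand changes only if $a$ is within $2b$ of the boundary, which has probability at most $4db/L$. The change is at most $4\Lambda^2$.

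For periodic $f$, Parseval's identity gives

$$\mathbb E_af(a+s)^Tf(a+s')=\sum_\omega|\hat f(\omega)|^2\cos\langle\omega,s-s'\rangle,\qquad\sum_\omega|\hat f(\omega)|^2\le\Lambda^2.$$

By symmetry and independence, the expectation in the lemma becomes

$$\sum_\omega|\hat f(\omega)|^2\,\mathbb E\cos\langle\omega,\theta\rangle\,\big(1-\mathbb E\cos\langle\omega,\zeta_1-\zeta_0\rangle\big).$$

Finish with $1-\cos t\le\min\{2,t^2/2\}$. ∎

We also use the elementary bound

$$|\sin t/t|\le(1+t^2/3)^{-1/2}. \tag{9}$$

### C.3 Proof of Theorem 6

Let $G=2(n+1)(k+1)$, and draw centers $a_1,\dots,a_G$ independently and uniformly from $[0,L)^d$. The classes are the equally likely points $a_g+2De_i$, where $g\le G$ and $e_1,\dots,e_d$ is the standard basis. Call $g$ the *cluster* of such a point.

As $L\to\infty$, the centers are pairwise more than $3D$ apart in $\ell_\infty$ with probability tending to one. In that case distinct classes are more than $D$ apart, so

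$$\nu(1,D)\le\frac{k}{Gd}\le\frac1{2(n+1)d}.$$

Let $E$ be the event that the test anchor's cluster is absent from the training set and contains a test negative. Then

$$\mathbb P(E)\ge\Big(1-\frac{n(k+1)}G\Big)\frac{k}{2G}\ge\frac1{16(n+1)}.$$

Condition on all cluster labels, and suppose $E$ holds. The anchor is $a_g+2De_i$, and the first negative in its cluster is $a_g+2De_{i'}$. The variables $a_g,i,i'$ are uniform, mutually independent, and independent of the learned encoder.

Take $\theta$ uniform on $d^{-1/r}[-1,1]^d$, which is admissible. By (9),

$$|\mathbb E\cos\langle\omega,\theta\rangle|\le\big(1+d^{-2/r}|\omega|^2/3\big)^{-1/2}\le\sqrt3\,d^{1/r}/|\omega|.$$

For $\zeta_0=2De_i$ and $\zeta_1=2De_{i'}$, the second factor of $U(\omega)$ is at most

$$\min\{2,4D^2|\omega|^2/d\}\le2\sqrt2\,D|\omega|/\sqrt d.$$

Hence $\Lambda^2U(\omega)\le2\sqrt6\,\Lambda^2Dd^{1/r-1/2}\le1/4$. By Lemma 6 and (8), the mean loss given $E$ is at least $3/8-o(1)$.

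The expected risk, averaged over the centers, is therefore at least $3/(128(n+1))-o(1)$. The loss is bounded independently of $L$. So for large $L$, some well-separated choice of centers has expected risk at least $1/(64(n+1))$. ∎

### C.4 Proof of Theorem 7

**The norm.** Kashin's theorem [Kashin, 1977] provides two orthonormal bases of $\mathbb R^d$, listed together as $v_1,\dots,v_{2d}$, such that

$$\sum_i|\langle\omega,v_i\rangle|\ge c\sqrt d\,|\omega|\quad\text{for all }\omega,$$

where $c>0$ is absolute. We also have $\sum_i\langle\omega,v_i\rangle^2=2|\omega|^2$. By the Paley–Zygmund inequality, there is an absolute $c_1>0$ such that, for each $\omega$, at least a $c_1$ fraction of the $v_i$ satisfy $|\langle\omega,v_i\rangle|\ge c_1|\omega|/\sqrt d$.

Let the norm have unit ball $V=\operatorname{conv}\{\pm v_i\}$. By Carathéodory's theorem, $V$ is covered by the symmetric convex hulls of $d$-element subsets of the $v_i$. Hadamard's inequality then gives

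$$\operatorname{vol}V\le\binom{2d}{d}\frac{2^d}{d!}\le\Big(\frac{8e}d\Big)^d.$$

The Euclidean unit ball $B_2$ has volume at least $(2/\sqrt d)^d$.

**The attack.** Let $\theta=\frac1t\sum_{l\le t}s_lv_{I_l}\in V$. Here the $s_l$ are uniform on $[-1,1]$, the $I_l$ are uniform indices, and all are independent. By (9), there is an absolute $c_2>0$ such that

$$|\mathbb E\cos\langle\omega,\theta\rangle|\le e^{-c_2t}\quad\text{whenever }|\omega|\ge t\sqrt d.$$

Choose $t=\lceil\log(8\Lambda^2)/c_2\rceil$ and $\sigma=1/(2\Lambda t)$.

**The distribution.** Let the classes be uniform on $[0,L)^d$, where $L^d=k\operatorname{vol}(\sigma B_2)$. Since $k\ge d^{2d}$, we have $L\ge2\sigma d^{3/2}\ge80\Lambda^2d$ for large $d$. With $D=\sigma\sqrt d/(8e)$,

$$\nu(1,D)\le\frac{k\operatorname{vol}(DV)}{L^d}\le\Big(\frac{4eD}{\sigma\sqrt d}\Big)^d=2^{-d}.$$

**The risk.** Reduce the differences $x_j^--x$ modulo $L$ to $[-L/2,L/2)^d$. They are i.i.d. uniform and independent of $x$. With probability $1-(1-1/k)^k\ge1/2$, one of them lies in $\sigma B_2$.

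Condition on this event, and let $\zeta_1$ be the first such difference. It is uniform on $\sigma B_2$ and independent of $x$. The corresponding negative equals $x+\zeta_1$ unless $x$ is within $1$ of the boundary. That exception changes the mean margin by at most $4\Lambda^2d/L$.

Apply Lemma 6 with $\zeta_0=0$ and $b=1$. There are two cases.

- If $|\omega|\ge t\sqrt d$, then $U(\omega)\le2e^{-c_2t}\le1/(4\Lambda^2)$.
- Otherwise, $U(\omega)\le\sigma^2|\omega|^2/(2d)\le1/(8\Lambda^2)$.

The conditional mean margin is thus at most $1/4+20\Lambda^2d/L\le1/2$. By (8), the risk is at least $\frac12\cdot\frac14=\frac18$. ∎
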